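# How Much Auto-regression Does a Diffusion Model Need? A Scaling Law in Patches and Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models that denoise a whole video at once often break simple rules. Auto-regressive (AR) diffusion, which generates $K$ patches in turn, does better but runs $K$ diffusions in sequence. We ask whether a larger network or a better choice of patches can replace this sequential work, and determine the trade-off for videos produced by local stochastic rules on a $D$-dimensional grid. For every such law, patches shaped like light cones let networks of size $N$ reach excess score-matching loss $O(1/(K(\log N)^{1/D}))$ per coordinate, plus a negligible rounding error. Conversely, there are local laws on which no division of the coordinates into $K$ patches improves this rate by more than a factor of order $\log\log N$. The lower bound is unconditional for shallow networks. It holds for all architectures if exponentially secure local pseudorandom generators exist. In that case, vanilla diffusion needs size $\exp(\Theta(\varepsilon^{-D}))$ to reach excess loss $\varepsilon$ in the worst case, and accurate scores of polynomial size require nearly as many patches as there are frames.

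## 1 Introduction

Diffusion models produce realistic images and videos, yet they often miss the rules that link one frame to the next. Enlarging the model has not removed the problem (Kang et al., 2024). AR diffusion (Li et al., 2024) splits the data into $K$ patches and generates each one by a diffusion conditioned on the earlier patches. In controlled experiments it follows such rules more reliably (Huang et al., 2025; Diaz Chao et al., 2026; Acuaviva et al., 2026).

Huang et al. (2025) began the theory of these models. They showed that accurate conditional scores give accurate samples, using $K$ times as many score evaluations as vanilla diffusion. They also exhibited two Gaussians that are close jointly and far apart conditionally. However, by the chain rule, the average conditional Kullback–Leibler (KL) error of any model is at most its joint KL error. On typical contexts, accurate scores therefore capture conditional dependence for every $K$. The benefit of auto-regression has to be sought in whether a network of a given size can represent accurate scores at all.

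In this work we ask: *what score error can be reached with $K$ patches and networks of size $N$, when the patches may be chosen freely?*

Earlier results address other parts of this question. Joint denoising can be hard for distributions that are easy to sample (Ghio et al., 2024; Montanari and Vu, 2025). Under cryptographic assumptions, conditioning can be hard and the order of generation can matter (Gupta et al., 2024; Finzi et al., 2026). Diaz Chao et al. (2026) and Acuaviva et al. (2026) explain the advantage of AR models through serial depth. In their theorems the first frame determines the video, so a deep network of polynomial size can denoise by simulating the dynamics. Tsui et al. (2026) and Chen and Wang (2026) count sampling steps when accurate denoisers are given. To our knowledge, no earlier lower bound on denoiser size covers all partitions into $K$ patches.

We answer the question for local stochastic dynamics in $D$ space dimensions. Up to a factor $\log\log N$, the best worst-case excess loss per coordinate is of order
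$$\frac{1}{K\,(\log N)^{1/D}}.$$
Our contributions are as follows.

- We give a patch design that attains this rate for every local law. For a video of $T$ frames, it makes the total score error negligible with $O(1+T/(\log N)^{1/D})$ patches.
- We prove the nearly matching lower bound for every partition of the scalar coordinates and every order. This includes keyframe hierarchies, random orders and channel splitting. The bound is unconditional for shallow networks and holds for all circuits under a cryptographic assumption. Thus an overhead of nearly $T$ successive diffusions cannot be avoided at polynomial size.
- For vanilla diffusion we obtain the exact order $(\log N)^{-1/D}$. Generating long chunks of consecutive frames does not improve this order, however many chunks there are.

## 2 Preliminaries

This section fixes the models and assumptions. Logarithms are natural. The letters $c,C$ denote positive constants that do not depend on $n,T,K,N$ and may change between lines.

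**Conditional Distribution Decomposition.** A video has $T$ frames on the grid $[n]^D$, and each pixel $x_{t,u}\in\{\pm1\}^b$ has $b$ channels. It is a vector $x\in\{\pm1\}^d$ with $d=bTn^D$ coordinates and distribution $p_*$. The *parents* of pixel $(t,u)$ are the pixels $(t-1,u')$ with $\|u'-u\|_\infty\le1$. Pixels in the first frame have no parents.

**AR Diffusion Models.** A *$K$-patch model* starts from an ordered partition $A_1,\dots,A_K$ of the $d$ coordinates, with empty patches allowed. The partition may depend on $p_*$, but not on the sample. At signal-to-noise ratio (SNR) $s$, coordinate $i$ is observed as
$$y_{i,s}=s\,x_i+\beta_{i,s},$$
where the $\beta_i$ are independent Brownian motions. For each $i\in A_k$ and $s>0$, the model has a denoiser
$$f_{i,s}=f_{i,s}\big(x_{A_1\cup\dots\cup A_{k-1}},\,y_{A_k,s}\big)$$
that predicts $x_i$. Denoisers are jointly measurable in $s$ and their inputs. Vanilla diffusion is the case $K=1$.

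**Network Classes.** We use two measures of capacity. In both, different pairs $(i,s)$ may use unrelated networks.

A model has *size $N$* if every $f_{i,s}$ is a Boolean circuit with at most $N$ gates of fan-in two, which reads binary digits of its inputs and returns a fixed-point number. This covers every finite-precision architecture, of any depth. We count gates per output coordinate. For $N\ge d$, counting all outputs together changes $\log N$ by at most a factor of two.

A model is *shallow of weight $N$* if every denoiser, as a function of its input vector $z$, has the form
$$f(z)=\int\prod_l\varphi_{\omega,l}(z_l)\,\mu(\mathrm d\omega),\qquad |\varphi_{\omega,l}|\le1,\qquad \|\mu\|_{\mathrm{TV}}\le N. \tag{1}$$
Here $f$ is real, while $\varphi$ and $\mu$ may be complex. Examples are two-layer cosine networks, Gaussian radial basis networks and decision forests, with output weights of total absolute value at most $N$. Their inner parameters are unrestricted and may be adapted to the data.

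Throughout, we write
$$\rho=(\log N)^{1/D}.$$

**General Assumptions.** The first assumption describes the data.

**[A1]** The distribution $p_*$ is a *local law*: for some probability kernels $\kappa_{t,u}$,
$$p_*(x)=\prod_{t,u}\kappa_{t,u}\big(x_{t,u}\mid x_{\mathrm{parents}(t,u)}\big).$$

This includes deterministic and probabilistic cellular automata, and allows the rule to vary in space and time. The second assumption is used only for the lower bound against general circuits.

**[A2]** There is $\delta\in(0,1]$ such that, for every large $m$, there is a map $G_m:\{\pm1\}^m\to\{\pm1\}^{2m}$ with two properties. Each output depends on $O(1)$ inputs. No circuit of size $e^{\delta m}$ distinguishes its output on a uniform seed from a uniform string with advantage above $e^{-\delta m}$.

Such maps are exponentially secure local pseudorandom generators with linear stretch. The usual candidate is the expander-based function of Goldreich (2000). Applebaum (2017) constructs such generators from exponentially hard, almost regular local one-way functions. Some hardness assumption is needed for general circuits, because the optimal denoisers can be approximated in polynomial time with a $\#\mathrm P$ oracle.

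## 3 Training Loss and Patch Design of AR Diffusion

We first express the training objective in a form that can be compared across partitions. We then describe the patches used for the upper bound.

**Score estimation and training loss.** We use the likelihood-weighted denoising loss and its excess per coordinate:
$$\mathcal L(f)=\frac12\sum_{i=1}^d\int_0^\infty\mathbb E\,(x_i-f_{i,s})^2\,\mathrm ds,\qquad \mathcal E(f)=\frac{\mathcal L(f)-H(p_*)}{d},$$
where $H$ is Shannon entropy. The next lemma is a form of the mismatched estimation identity (Verdú, 2010; Kong et al., 2023). Appendix A contains a proof.

**Lemma 3.1.** *Let $q$ be a distribution on $\{\pm1\}^d$ whose support contains that of $p_*$. Let $f^q$ be the posterior means computed under $q$. For every partition,*
$$\mathcal L(f^q)=H(p_*)+\mathrm{KL}(p_*\|q).$$
*Moreover, with $f^*=f^{p_*}$, every model satisfies*
$$d\,\mathcal E(f)=\frac12\sum_{i=1}^d\int_0^\infty\mathbb E\,(f_{i,s}-f^*_{i,s})^2\,\mathrm ds. \tag{2}$$

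**Remark 1.** With unlimited capacity, all partitions have the same optimal loss. Substituting $s=1/(e^{2t}-1)$ turns (2) into the squared score error along the Ornstein–Uhlenbeck process, integrated over $t$ and summed over patches. Thus $d\,\mathcal E$ is the continuous-time counterpart of the term $\eta KR\,\epsilon_{\mathrm{score}}^2$ in Theorem 4.3 of Huang et al. (2025). Their sampling guarantee requires this term to be small.

**Light-cone patches.** Suppose a patch splits into conditionally independent pieces of diameter $O(h)$. Dynamic programming over time then denoises each piece at cost $e^{O(h^D)}$. Algorithm 1 advances $h$ frames using $D+1$ such patches. Its geometry is borrowed from trapezoidal tilings for stencil computations (see Frigo and Strumpen, 2005).

> **Algorithm 1: Light-cone patches**
>
> **Input:** a patch budget $K\ge D+1$ and an integer $h\ge1$.
>
> 1. Set $Q=\lfloor K/(D+1)\rfloor$. Cut the video into slabs of $h$ frames, numbered $j=0,1,\dots$; the last slab may be shorter.
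> 2. For a pixel at site $u$ in frame $t\in[h]$ of its slab, call axis $l$ *late* if $\operatorname{dist}(u_l,2h\mathbb Z)<t$.
> 3. Put a pixel of slab $j$ with $a$ late axes into patch $(D+1)(j\bmod Q)+a+1$.
> 4. *Reset* the first frame of every slab $j>0$ with $Q\mid j$: model its pixels as independent and uniform.

## 4 Theoretical Guarantees for AR Diffusion

We first bound the loss attained by this design. We then show that no choice of patches does substantially better, and derive the consequence for inference cost.

### 4.1 What $K$ patches can capture

**Theorem 4.1.** *Fix $D$ and $b$, and suppose [A1] holds. For all $K\ge1$ and $N\ge C$, there is a $K$-patch model of size $N$ with*
$$\mathcal E\le\frac{C}{K\rho}+\exp(-N^c).$$
*The first term can be omitted when $K\ge C(1+T/\rho)$. The partition does not depend on $p_*$.*

The proof is in Appendix B. It also gives shallow models of weight $N$ with $\mathcal E\le C/K+N^{-c}$.

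### 4.2 No choice of patches does much better

**Theorem 4.2.** *Fix $D$. Consider either shallow models of weight $N$, or, assuming [A2], all models of size $N$. There is a constant number of channels $b$ with the following property. For all $N\ge C$, $n\ge C\rho$ and $T$, there is a law satisfying [A1] on which:*

1. *Every $K$-patch model with $K\le T/(C\rho\log\rho)$ satisfies*
$$\mathcal E\ge\frac{c}{K\rho\log\rho}.$$
2. *Every model whose patches are intervals of at least $C\rho$ whole frames, generated in any order, satisfies $\mathcal E\ge c/\rho$.*

The same law works for all $K$ and all partitions. By averaging, the bound also holds for partitions drawn at random independently of the sample.

**Remark 2.** Under [A2], Theorems 4.1 and 4.2 differ by a factor of order $\log\log N$, apart from the rounding term. For $K=1$ they match up to constants. On large enough videos, vanilla diffusion therefore needs size $\exp(\Theta(\varepsilon^{-D}))$ to guarantee $\mathcal E\le\varepsilon$. For $D=1$, the rate treats doubling $K$ and squaring $N$ alike.

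**Proof sketch of Theorem 4.2.** A simple hard example can usually be defeated with two patches: first generate the coordinates that carry the randomness, and then compute the rest. Our law hides its fresh randomness at random positions, so that no patch can select it.

The video is a sequence of *layers*, each consisting of $m\asymp\log N$ tokens of $B$ bits. The parities of the tokens form a seed. The next layer applies a local generator to this seed and overwrites one random position in each token. Carrying tokens to the sites that need them takes $O(m^{1/D})$ frames, which is the source of the exponent $1/D$.

We track the fraction $\Phi_j$ of layer $j$ that has become visible during generation. Suppose $\Phi_{j+1}$ reaches $\theta=B^{-1/2}$ while $\Phi_j\le3\theta$. Little of the seed has then leaked, so a bounded network must pay of order $\theta Bm=\sqrt B\,m$ on layer $j+1$. The optimal denoiser pays only the entropy of that layer, which is $O(m\log B)$. For large $B$, the excess is at least $m$.

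To avoid this cost, each layer must stay a factor of three ahead of the next. Within a patch, $\Phi_j$ is concave in the SNR, so the SNR must triple from one layer to the next. Its relevant range is only $[c/\rho,1]$. One patch can therefore serve only $O(\log\rho)$ consecutive layers, and the cost is paid at least once in every $O(K\log\rho)$ layers. Appendix C gives the full proof.

### 4.3 Inference cost of AR diffusion

**Corollary 4.3.** *Assume [A2], take $b$ from Theorem 4.2, and let $N\ge\max(d,C)$ and $n,T\ge C\rho$. Let $K_*$ be the least $K$ for which every local law has a $K$-patch model of size $N$ with total score error $d\,\mathcal E\le1$. Then*
$$\frac{c\,T}{(\log N)^{1/D}\log\log N}\le K_*\le\frac{C\,T}{(\log N)^{1/D}}.$$

*Proof.* The upper bound follows from Theorem 4.1, since $d\exp(-N^c)\le1$. If $K\le T/(C\rho\log\rho)$, Theorem 4.2 gives $d\,\mathcal E\ge cn^D>1$. ∎

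**Remark 3.** Appendix C.6 proves three extensions. The unconditional bound covers two-layer ReLU networks with bounded weights and polynomials of degree at most $\log N$. Unequal noise levels inside a patch, with SNR ratios up to $\Gamma$, only replace $\log\rho$ by $\log(\Gamma\rho)$. A single law can be made hard at all sizes $N$ at the cost of a factor $(\log\rho)^2$.

**Remark 4.** The lower bounds concern the training loss and the score error. No analogous bound holds for the samples of arbitrary drifts, since a large enough polynomial-size network can ignore the loss and simulate the law from its noise (compare Montanari and Vu, 2025). The hard laws are discrete and worst-case, their rules vary across pixels, and $b$ is a very large constant. We do not treat patches chosen adaptively from generated values, and we do not know whether the factor $\log\log N$ is necessary.

## Appendix A: The Training Loss

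*Proof of Lemma 3.1.* First take one patch, and fix $x$ with $q(x)>0$. Put $\psi(y)=\log\sum_{x'}q(x')e^{\langle x',y\rangle}$. The posterior mean is $\nabla\psi(y_s)$, and $\Delta\psi=d-\|\nabla\psi\|^2$. For $g_s=\psi(y_s)-\langle x,y_s\rangle$, Itô's formula gives
$$\frac{\mathrm d}{\mathrm ds}\mathbb E g_s=\mathbb E\Big[\langle\nabla\psi-x,x\rangle+\tfrac12\big(d-\|\nabla\psi\|^2\big)\Big]=-\tfrac12\mathbb E\|x-\nabla\psi\|^2.$$
We have $g_0=0$. The inequality $\log(1+\sum_l z_l)\le\sum_l\sqrt{z_l}$ for $z_l\ge0$ gives
$$0\le\mathbb E g_s-\log q(x)\le\sum_{x'\ne x}\sqrt{q(x')/q(x)}\;e^{-s\|x'-x\|^2/8}\longrightarrow0.$$
Hence the loss at $x$ is $-\log q(x)$.

With several patches, apply this to each conditional distribution and sum. The loss at $x$ is again $-\log q(x)$, and averaging over $p_*$ proves the first claim. Equation (2) follows from the orthogonality of conditional expectation. ∎

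## Appendix B: Upper Bound for Light-Cone Patches

Given a set of reset pixels, delete all parent edges entering them. A *component* is a connected component of a patch under the remaining edges inside that patch.

**Lemma B.1.** *Suppose that patches consist of whole pixels and that a fraction $\alpha$ of the pixels is reset. Suppose also that no remaining edge leads to an earlier patch, and that each component lies in a box of $h$ frames and spatial side $2h$. Then for every $\lambda\ge1$ there are denoisers of size $e^{Ch^D}\lambda^C$ with $\mathcal E\le\alpha\log2+e^{-\lambda}$.*

*Proof.* Let $\epsilon=e^{-\lambda}/8$. Define a local law $q$ that uses the uniform kernel at reset pixels and $(1-\epsilon)\kappa_{t,u}+\epsilon\cdot\mathrm{uniform}$ elsewhere. The chain rule gives
$$\mathrm{KL}(p_*\|q)/d\le\alpha\log2+e^{-\lambda}/4.$$
By Lemma 3.1, it remains to implement $f^q$.

Since edges respect the patch order, the law under $q$ of a patch given the earlier patches is the product of its kernels. This product factors over components, and so does the likelihood $e^{\langle x,y\rangle}$. Each component is a Markov chain in time, with at most $h$ steps and at most $2^{b(2h)^D}$ states. The forward–backward recursion computes its posterior means with $e^{O(h^D)}$ arithmetic operations.

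We now control precision. Put $s_0=2\lambda+6$. For $s>s_0$, output $\operatorname{sign}(y_{i,s})$. The loss per coordinate on this range is at most $\int_{s_0}^\infty e^{-s/2}\,\mathrm ds\le e^{-\lambda}/4$.

For $s\le s_0$, let $V=bh(2h)^D$, which bounds the number of coordinates in a component. Changing every input by at most $\eta$ changes each unnormalized posterior weight by a factor in $[e^{-V\eta},e^{V\eta}]$. Together with the Gaussian tail bound, this shows that $O(\lambda+\log V)$ digits of each input suffice for an output $f\in[-1,1]$ with
$$\mathbb E|f-f^q|\le e^{-\lambda}/(4s_0).$$
The inputs can be truncated at magnitude $\mathrm{poly}(\lambda,V)$. All weights in the recursion then lie between $\exp(\pm\mathrm{poly}(\lambda,V))$, so arithmetic with $\mathrm{poly}(\lambda,V)$ bits is enough. The added loss per coordinate is at most $e^{-\lambda}/2$. Summing the three errors proves the lemma. ∎

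*Proof of Theorem 4.1.* Choose $h=\lfloor c\rho\rfloor\ge1$ and $\lambda=N^c$, with $c$ small enough that the size in Lemma B.1 is at most $N$.

If $K\le D$, use a single patch. Cut space-time into boxes of side $h$, and reset every pixel that has a parent in another box. Then $\alpha\le(2D+1)/h\le C/(Kh)$.

If $K\ge D+1$, use Algorithm 1. Remaining edges between slabs lead to strictly later patches. Along an edge inside a slab, $t$ increases by one and $\operatorname{dist}(u_l,2h\mathbb Z)$ changes by at most one. An axis that is late for the parent is therefore late for the child. So edges respect the patch order, and the set of late axes is constant on each component.

Within a component, the position along a late axis avoids $h+2h\mathbb Z$, and the position along any other axis avoids $2h\mathbb Z$. The component thus has spatial side at most $2h$. Finally, $\alpha\le1/(hQ)\le C/(Kh)$, and $\alpha=0$ when $hQ\ge T$. Lemma B.1 completes the proof. ∎

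With $h=1$, each denoiser reads $O(\lambda)$ digits. It is a lookup table with $e^{O(\lambda)}$ entries in $[-1,1]$, and hence has the form (1) with that weight. Taking $\lambda=c\log N$ gives the shallow bound stated after Theorem 4.1.

## Appendix C: Lower Bound for Arbitrary Patches

### C.1 The hard law

Fix a power of two $B$. For circuits take $B\ge\max\{2^{26},(8/\delta)^4\}$, and for shallow models take $B\ge4000^{20}$. For a large integer $r$, set
$$m=r^D,\qquad M=Bm,\qquad\theta=B^{-1/2},\qquad W=\theta M=\sqrt B\,m.$$
We view a string in $\{\pm1\}^M$ as $m$ *tokens* of $B$ bits, indexed by sites $u\in[r]^D$. We use a map $G:\{\pm1\}^m\to\{\pm1\}^M$ in which each output depends on $O(1)$ inputs.

- For circuits, let $G=G_{M/2}\circ\dots\circ G_{2m}\circ G_m$. By [A2] and a hybrid argument, circuits of size $e^{\delta m}-O(M)$ distinguish its output from uniform with advantage at most $(\log_2B)e^{-\delta m}$.
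- For shallow models, let $G$ be the linear map of Lemma D.2, identifying $\{\pm1\}$ with $\mathbb F_2$.

For $z\in\{\pm1\}^M$, $\xi\in\{\pm1\}^m$ and $J\in[B]^m$, define $\mathrm{fix}(z;\xi,J)$ as follows. In each token $u$, overwrite bit $J_u$ so that the product of the token's bits equals $\xi_u$. Draw all $\xi^j$ and $J^j$ independently and uniformly, and define the *layers*
$$V^1=\mathrm{fix}(\mathbf 1;\xi^1,J^1),\qquad V^{j+1}=\mathrm{fix}\big(G(\xi^j);\xi^{j+1},J^{j+1}\big).$$
Each token of $V^{j+1}$ differs from that of $G(\xi^j)$ in at most one position. Therefore
$$H(V^{j+1})\le m\log(2B+2). \tag{3}$$

We realize the layers as a local law on a cube of side $r$. Running local cryptographic maps in cellular automata goes back at least to Applebaum et al. (2010).

Each pixel consists of a constant number of $B$-bit registers, and unused registers hold all ones. Layer $j$ occupies an *epoch* of $T_0=\Theta(r)$ frames. In the first frame, site $u$ holds the token $V^j_u$. The remaining frames only copy or clear registers, following the same schedule in every epoch. By a constant number of parallel uses of Lemma D.1, site $u$ ends the epoch holding every token whose parity is needed for $G(\xi^j)_u$. In the next step it computes this value, draws $(\xi^{j+1}_u,J^{j+1}_u)$, and displays $V^{j+1}_u$.

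Fill the grid with $\lfloor n/r\rfloor^D$ independent cubes, each running $\lfloor T/T_0\rfloor$ epochs, and set the leftover coordinates to one. This law satisfies [A1] with $b$ independent of $r$. Every coordinate is a constant or a *copy* of one bit of one layer. Every bit has at least one copy, and a layer has at most $\nu M$ copies in total, where $\nu=bT_0/B=\Theta(r)$.

### C.2 Every partition reveals some layers too early

Fix a partition and a cube. A *time* is a pair $(k,s)\in[K]\times[0,1]$, ordered lexicographically. The *view* of coordinate $i$ at time $(k,s)$ is:

- its value and its whole path $y_{i,\cdot}$, if $i$ is in a patch before $A_k$;
- its path up to SNR $s$, if $i\in A_k$;
- empty otherwise.

For a bit $a$ of a layer, let $k_a$ be the first patch containing a copy of $a$. Let $\mathcal C_a$ be the set of its copies in that patch, and put $n_a=|\mathcal C_a|$. Define
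$$w_a(k,s)=\begin{cases}0,&k<k_a,\\ \min(1,n_as),&k=k_a,\\ 1,&k>k_a,\end{cases}\qquad \Phi_j=\frac1M\sum_{a\in\text{layer }j}w_a.$$
The function $\Phi_j$ increases from $0$ to $1$ and satisfies $\Phi_j(k,1)=\Phi_j(k+1,0)$. For fixed $k$ it is concave and $\nu$-Lipschitz in $s$.

Let $\tau_j$ be the first time at which $\Phi_j=\theta$. Its second entry is positive. Call layer $j+1$ *premature* if $\Phi_j(\tau_{j+1})\le3\theta$.

**Lemma C.1.** *Let $L=1+\lceil\log_3(\nu/\theta)\rceil$. Among any $KL$ consecutive layers with indices at least two, one is premature.*

*Proof.* If layer $j+1$ is not premature, then $\tau_j<\tau_{j+1}$. Suppose in addition that $\tau_j=(k,s)$ and $\tau_{j+1}=(k,s')$. Concavity and nonnegativity give $3\theta<\Phi_j(k,s')\le\theta s'/s$. The Lipschitz bound gives $2\theta<\nu(s'-s)$. Hence
$$s'>3s\qquad\text{and}\qquad s'>2\theta/\nu. \tag{4}$$
If $KL$ consecutive layers were not premature, we would obtain $KL+1$ increasing times. Some $L+1$ consecutive ones would lie in the same patch. By (4), the last of these would have SNR above $3^{L-1}\cdot2\theta/\nu>1$, which is impossible. ∎

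### C.3 The cost of a premature layer

**Lemma C.2.** *There is $\delta'>0$ such that the following holds when $m$ is large and $N\le e^{\delta'm}$. The copies of a premature layer contribute at least $m$ to the sum (2).*

The proof occupies Sections C.3–C.5. Let layer $j+1$ be premature, and put $\tau=\tau_{j+1}$. For its bits write $w_a=w_a(\tau)$, so that $\sum_aw_a=W$. Define
$$\Lambda(f)=\sum_{a\in\text{layer }j+1}\ \sum_{i\in\mathcal C_a}\int_0^{w_a/n_a}(x_i-f_{i,s})^2\,\mathrm ds.$$
This expression involves only times up to $\tau$, and its total integration measure is $W$.

The optimal denoiser does at least as well as the posterior mean that looks only at copies of $V^{j+1}$. Applying Lemma 3.1 to the vector of these copies gives $\frac12\mathbb E\Lambda(f^*)\le H(V^{j+1})$. By orthogonality and (3), the contribution of this layer to (2) is at least
$$\tfrac12\mathbb E\Lambda(f)-m\log(2B+2). \tag{5}$$

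**Information about the seed.** Let $\mathcal H$ consist of the data in the other cubes and all the variables $\xi^l,J^l$ except $\xi^j$ and $J^{j+1}$. It determines every layer except layers $j$ and $j+1$. It also determines layer $j$ outside the overwritten bits $(u,J^j_u)$. Each such bit equals $\xi^j_u$ times a known sign.

Given $\mathcal H$ and $\xi^j_u=\pm1$, let $P_u^\pm$ be the law of the view at $\tau$ of all copies of this bit. Then
$$p_u:=\mathrm{TV}(P_u^+,P_u^-)\le\sqrt{w_{(u,J^j_u)}(\tau)}.$$
This is trivial when the weight $w$ on the right is one. Otherwise the view is a Gaussian observation of total SNR $w$, so $p_u=\Pr(|Z|\le\sqrt w)\le\sqrt w$ for a standard Gaussian $Z$.

Write $P_u^\pm=(1-p_u)P_u^0+p_uQ_u^\pm$, where $P_u^0$ does not depend on the sign. We may generate these views in two steps. First put each $u$ into a set $S$ with probability $p_u$, independently of the other sites and of $\xi^j$. Then draw from $Q_u^{\xi^j_u}$ if $u\in S$, and from $P_u^0$ otherwise.

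The positions $J^j_u$ are uniform and the partition is fixed. Jensen's inequality therefore gives
$$\mathbb E|S|\le m\sqrt{\Phi_j(\tau)}\le\sqrt3\,B^{-1/4}m.$$
By Markov's inequality, with probability at least $1/2$,
$$|S|\le4B^{-1/4}m. \tag{6}$$

Let $\sigma$ consist of $\mathcal H$, $S$, $\xi^j_S$, and the views at $\tau$ of all coordinates that are not copies of layer $j+1$. Given $\sigma$, the seed $\xi^j$ is uniform subject to its values on $S$. The positions $J^{j+1}$ and the Brownian motions of the copies of layer $j+1$ keep their original laws, independently of each other and of the seed.

For any $v\in\{\pm1\}^M$, place $v$ in the copies of layer $j+1$, take all other inputs from $\sigma$, and average $\Lambda(f)$ over the Brownian motions of these copies. Call the result $F_\sigma(v)$. Then
$$\mathbb E[\Lambda(f)\mid\sigma]=\mathbb E[F_\sigma(V^{j+1})\mid\sigma].$$

**Lemma C.3.** *For any denoisers and any $\sigma$, a uniform $v\in\{\pm1\}^M$ satisfies $\mathbb E\,e^{-F_\sigma(v)}\le e^{-W/10}$.*

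*Proof.* Bits with $w_a=0$ are not observed up to time $\tau$, so we ignore them. Give every other bit the deadline $t_a=(k_a,w_a/n_a)$. Order the bits by deadline, breaking ties arbitrarily.

Let $O_a$ be the view of the copies of $a$ at $t_a$. It is a Gaussian observation of $v_a$ with SNR $w_a\le1$. The variables $\pi_a=\min_\pm\Pr(v_a=\pm1\mid O_a)$ are independent, and
$$\mathbb E\pi_a=\Pr(Z>\sqrt{w_a})\ge\Pr(Z>1)>0.1586.$$

Let $\bar f_a=w_a^{-1}\sum_{i\in\mathcal C_a}\int_0^{w_a/n_a}f_{i,s}\,\mathrm ds$ be the average prediction for $a$. If the integrand is not integrable, then $\Lambda=\infty$ and we set $\bar f_a=0$. Put $I_a=\mathbf 1\{v_a\bar f_a\le0\}$. Jensen's inequality gives $\Lambda\ge\sum_aw_aI_a$.

Let $\mathcal G_a$ be generated by all the views $O_{a'}$, together with the values and Brownian motions of the bits preceding $a$. Up to time $t_a$, everything observed about $a$ or a later bit $a'$ is contained in $O_a$ or $O_{a'}$. Hence $\bar f_a$ and all earlier indicators are $\mathcal G_a$-measurable. By independence of the bits, the posterior of $v_a$ given $\mathcal G_a$ is its posterior given $O_a$. Thus $\Pr(I_a=1\mid\mathcal G_a)\ge\pi_a$.

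Conditioning successively, and using $1-e^{-w}\ge0.632\,w$ on $[0,1]$, we obtain
$$\mathbb E\,e^{-\Lambda}\le\mathbb E\prod_a\big(1-\pi_a(1-e^{-w_a})\big)\le e^{-0.1586\cdot0.632\,W}\le e^{-W/10}.$$
Finally, $e^{-F_\sigma(v)}\le\mathbb E[e^{-\Lambda}\mid v]$. ∎

In the next two sections we show, for each network class, that
$$\mathbb E[F_\sigma(V^{j+1})\mid\sigma]\ge W/80\qquad\text{whenever (6) holds.} \tag{7}$$
This gives $\mathbb E\Lambda(f)\ge W/160$. The quantity (5) is then at least
$$m\big(\sqrt B/320-\log(2B+2)\big)\ge m,$$
because $B\ge2^{26}$. So (7) implies Lemma C.2.

### C.4 Proof of (7) for general circuits

Clip all outputs to $[-1,1]$, which can only decrease $F_\sigma$. Fix $\sigma$ satisfying (6).

The ratio $F_\sigma(v)/W$ is the mean of a squared error in $[0,4]$. The mean is taken over a coordinate, an SNR and the Brownian motions, and their joint law does not depend on $v$. By Hoeffding's inequality and a union bound, one fixed list of $O(M)$ samples estimates $F_\sigma(v)$ within $W/240$ for all $2^M$ strings $v$.

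Hardwire this list and $\sigma$. Every input digit of each sampled denoiser is now a constant or a function of one bit of $v$. After rounding the outputs to a constant number of digits, we obtain a circuit of size $O(M(N+\log M))$ that estimates $F_\sigma$ within $W/120$ everywhere. Let it accept when its estimate is at most $W/30$. It accepts every $v$ with $F_\sigma(v)\le W/40$, and it accepts only strings with $F_\sigma(v)\le W/20$. By Lemma C.3, it accepts at most a fraction $e^{-W/20}$ of all strings.

Fix $J^{j+1}$, and recall that $\xi^{j+1}$ is part of $\sigma$. For uniform $z$, the string $\mathrm{fix}(z;\xi^{j+1},J^{j+1})$ is uniform on a set of density $2^{-m}$. It is therefore accepted with probability at most $2^me^{-W/20}\le e^{-m}$.

Take $\delta'=\delta/2$. For large $m$, this test is small enough for the security of $G$ to apply. With $z=G(\xi)$ and $\xi$ uniform, its acceptance probability is at most
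$$e^{-m}+(\log_2B)e^{-\delta m}\le Be^{-\delta m}.$$
Conditioning $\xi$ on the values $\xi^j_S$ multiplies this bound by at most $2^{|S|}$. By (6) and the choice of $B$, we have $2^{|S|}\le e^{\delta m/2}$. The conditional acceptance probability is thus at most $1/2$ for large $m$.

Hence $F_\sigma(V^{j+1})>W/40$ with conditional probability at least $1/2$, which proves (7). ∎

### C.5 Proof of (7) for shallow networks

Fix $\sigma$ satisfying (6), and let $\gamma=B^{-1/5}/250$ as in Lemma D.2. The choice of $B$ gives $|S|\le\gamma m/4$.

**Bounded independence survives the leak.** This step is a linear-algebra version of the closure argument for expanders (see Alekhnovich et al., 2005). Call a set $R$ of rows of $G$ *exposed* if $|R|\le\gamma m$ and the sum of its rows is supported in $S$. By Lemma D.2, every exposed set has size at most $|S|$. Exposed sets are therefore closed under symmetric difference.

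Let $\Omega$ be their union. A uniformly random exposed set contains each element of $\Omega$ with probability $1/2$. So $|\Omega|\le2|S|\le\gamma m/2$.

Let $R$ be nonempty and disjoint from $\Omega$, with $|R|\le\gamma m/2$. Its row sum is not in the span of the rows in $\Omega$ and the unit vectors indexed by $S$. Otherwise, adding a subset of $\Omega$ to $R$ would give an exposed set not contained in $\Omega$.

Now condition also on $G(\xi^j)_\Omega$. The parity of every such $R$ remains unbiased, so any $\lfloor\gamma m/2\rfloor$ output bits outside $\Omega$ are independent and uniform. Let $U$ agree with $G(\xi^j)$ on $\Omega$ and be uniform elsewhere. Put $h=\lfloor\gamma m/(4B)\rfloor$. Any $2h$ tokens of $G(\xi^j)$ have the same joint law as the corresponding tokens of $U$.

**The overwritten bits hide higher correlations.** We use the principle that bounded independence plus noise fools products (Haramaty et al., 2018), with the decomposition of Forbes and Kelley (2018). Put $U'=\mathrm{fix}(U;\xi^{j+1},J^{j+1})$. Let $\varphi(v)=\prod_u\varphi_u(v_u)$ be a product over tokens with $|\varphi_u|\le1$. Write
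$$\psi_u(z)=\mathbb E_{J_u}\,\varphi_u\big(\mathrm{fix}(z;\xi^{j+1}_u,J_u)\big)=\alpha_u+\chi_u(z),\qquad\mathbb E\,\chi_u(U_u)=0.$$
Lemma D.3 gives $|\alpha_u|^2+\zeta^{-2}\,\mathbb E|\chi_u(U_u)|^2\le1$, with $\zeta=\zeta(B)<1$.

Number the tokens $1,\dots,m$ and expand $\prod_u(\alpha_u+\chi_u)$ at $G(\xi^j)$. The terms with fewer than $h$ factors $\chi$ have total expectation $\prod_u\alpha_u=\mathbb E\varphi(U')$. Group the other terms by the position $u$ of their $h$-th factor $\chi$. Their sum is $\sum_uP_u\prod_{l>u}\psi_l$, where
$$P_u=\sum_{\substack{R\subseteq[u],\ u\in R\\ |R|=h}}\ \prod_{l\in R}\chi_l\prod_{l\in[u]\setminus R}\alpha_l.$$
Each term in the expansion of $|P_u|^2$ involves at most $2h$ tokens. Its expectation can therefore be computed under $U$, where distinct sets $R$ are orthogonal. This gives
$$\mathbb E|P_u|^2\le\zeta^{2h}\prod_{l\le u}\big(|\alpha_l|^2+\zeta^{-2}\,\mathbb E|\chi_l(U_l)|^2\big)\le\zeta^{2h}.$$
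Since $|\psi_l|\le1$, we conclude that
$$|\mathbb E\varphi(V^{j+1})-\mathbb E\varphi(U')|\le m\zeta^h. \tag{8}$$

**Application to the loss.** With $\sigma$ and the Brownian motions fixed, each input of a denoiser depends on at most one bit of $v$. By (1), $(x_i-f_{i,s})^2$ is a mixture of product functions of $v$ with total weight at most $(1+N)^2$. So $F_\sigma$ is such a mixture with weight at most $W(1+N)^2$. By (8),
$$|\mathbb EF_\sigma(V^{j+1})-\mathbb EF_\sigma(U')|\le W(1+N)^2m\zeta^h\le1,$$
provided that $\delta'$ is small enough in terms of $B$ and $m$ is large.

The law of $U'$ has density at most $2^{|\Omega|+m}\le4^m$ with respect to the uniform law. Jensen's inequality and Lemma C.3 give
$$\mathbb EF_\sigma(U')\ge-\log\mathbb E\,e^{-F_\sigma(U')}\ge W/10-m\log4.$$
We have $W/10-m\log4-1\ge W/80$. Averaging over $G(\xi^j)_\Omega$ proves (7), and completes the proof of Lemma C.2. ∎

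### C.6 Proof of Theorem 4.2 and its extensions

Choose $r=\lceil(\log N/\delta')^{1/D}\rceil=\Theta(\rho)$. Then $T_0=\Theta(\rho)$ and $L=\Theta(\log\rho)$.

For part 1, Lemma C.1 shows that each cube has at least
$$\Big\lfloor\frac{\lfloor T/T_0\rfloor-1}{KL}\Big\rfloor\ge\frac{cT}{K\rho\log\rho}$$
premature layers. There are at least $(n/2r)^D$ cubes. Distinct layers have disjoint sets of copies, and all terms of (2) are nonnegative. By Lemma C.2,
$$d\,\mathcal E\ge\Big(\frac n{2r}\Big)^D\cdot\frac{cT}{K\rho\log\rho}\cdot r^D.$$
Dividing by $d=bTn^D$ proves part 1.

For part 2, suppose epochs $j$ and $j+1$ lie entirely in the same patch. They use the same copying schedule, so $\Phi_j=\Phi_{j+1}$ and layer $j+1$ is premature. An interval of $\Delta\ge6T_0$ frames contains at least $\Delta/(2T_0)$ such pairs. Each cube thus has at least $T/(2T_0)$ premature layers, and the same summation gives $\mathcal E\ge c/\rho$. ∎

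**ReLU networks.** Consider two-layer ReLU denoisers whose weights and biases have total absolute value at most $N$. The quantity $\Lambda$ uses only $s\le1$. On this range, given $x$, each preactivation is Gaussian with absolute mean and standard deviation at most $N$.

Replace the ReLU by the hat function of height $N^2$ on $[0,2N^2]$. This changes each denoiser by $o(1)$ in $L^2$ as $N\to\infty$, so it changes $\sqrt{\mathbb E\Lambda}$ by $o(\sqrt W)$. The hat function is a mixture of complex exponentials with total weight $N^2$. The new model is therefore shallow of weight $N^3$. Running the proof with $N^3$ gives $\mathbb E\Lambda\ge W/200$ for the original model, which suffices in (5).

**Polynomials.** Suppose the denoisers have degree at most $\log N\le h$, with arbitrary coefficients. Each monomial of a squared error involves at most $2h$ tokens. The two expectations compared in Section C.5 are then equal, and the rest of the proof is unchanged.

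**Unequal noise levels.** Let coordinate $i$ be observed at SNR $\lambda_is$, where $\lambda_i\in[1,\Gamma]$, and integrate its loss against $\lambda_i\,\mathrm ds$. The Itô computation in Appendix A is unchanged apart from these weights. Use them also in $\Lambda$ and $\bar f_a$, and set $n_a=\sum_{i\in\mathcal C_a}\lambda_i$. The only change in the estimates is that $\nu$ becomes $\Gamma\nu$. Part 1 therefore holds with $\log(\Gamma\rho)$ in place of $\log\rho$, in both the hypothesis and the conclusion.

**One law for all sizes.** Divide the first spatial axis into strips of widths $\lfloor n/(2l^2)\rfloor$. For each sufficiently large $l$, fill strip $l$ with cubes of side $2^l$. Given $N$, apply the proof to the first strip with $2^l\ge r$. If $n\ge C\rho(\log\rho)^2$, both parts hold with an additional factor $(\log\rho)^{-2}$.

## Appendix D: Auxiliary Lemmas

**Lemma D.1** (Mesh routing; compare Nassimi and Sahni, 1981). *Each site of $[r]^D$ holds one item, and $\pi:[r]^D\to[r]^D$ is any map. There is a schedule of $O_D(r)$ steps, using $O_D(1)$ registers per site, after which site $u$ holds the item of site $\pi(u)$. In each step, each register is cleared or copies a prescribed register at distance at most one.*

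*Proof.* Every permutation of the grid can be carried out by $O_D(r)$ rounds of disjoint swaps between neighbors (Alon et al., 1994).

Order the sites lexicographically, and give each source $u$ an interval of $|\pi^{-1}(u)|$ sites. One permutation moves each requested item to the start of its interval. Next, fill each empty site with the nearest preceding item. A second permutation delivers the copies to their destinations.

It remains to perform the filling. On a line it takes $r$ steps. In dimension $D$, first fill within each hyperplane $u_1=\text{const}$, by induction. The last site of each hyperplane now holds its last item, if it has one. Using a spare register, fill along the line of these last sites and shift the result forward by one. Finally, broadcast within each hyperplane to the sites that are still empty. This takes $O_D(r)$ steps in total. ∎

**Lemma D.2** (Sparse independent rows; compare Mossel et al., 2003). *Let $\gamma=B^{-1/5}/250$. There is a matrix in $\mathbb F_2^{Bm\times m}$ with at most $13$ ones per row, such that the sum of any $t\le\gamma m$ distinct rows has at least $t$ ones.*

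*Proof.* Let each row be a sum of $13$ independent uniform unit vectors. If $t$ rows sum to a vector of weight below $t$, their $13t$ draws take at most $7t$ distinct values. At least $6t$ draws then repeat an earlier one. The probability that this happens for some set of $t$ rows is at most
$$\Big(\frac{eBm}{t}\Big)^t\,2^{13t}\Big(\frac{13t}{m}\Big)^{6t}\le\big(e\,2^{13}\,13^6B\gamma^5\big)^t\le3^{-t}.$$
The sum over $t\ge1$ is below one. ∎

**Lemma D.3.** *There is $\zeta\in(0,1)$, depending only on $B$, with the following property. Let $z$ be uniform on a subcube of $\{\pm1\}^B$, let $J$ be independent and uniform on $[B]$, and let $v=\mathrm{fix}(z;\xi,J)$ for a fixed sign $\xi$. Every complex function $\varphi$ satisfies*
$$\operatorname{Var}\big(\mathbb E[\varphi(v)\mid z]\big)\le\zeta^2\operatorname{Var}\big(\varphi(v)\big).$$

*Proof.* There are finitely many subcubes and signs. By compactness, it suffices to rule out equality of the two variances when $\operatorname{Var}\varphi(v)>0$.

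Equality forces $\varphi(v)$ to be a function of $z$ alone. Two points of the subcube that differ in one bit give the same $v$ when $J$ selects that bit. This function of $z$ is therefore constant along the edges of the subcube, and hence constant. This contradicts $\operatorname{Var}\varphi(v)>0$. ∎
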